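# Abstract generalized vector quasi-equilibrium problems in complete noncompact Riemannian manifolds: a sharp Morse index condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a subset of a Riemannian manifold $k$-convex if it contains every geodesic of Morse index at most $k$ whose ends it contains. We extend the existence theorem of Lu and Wang for abstract generalized vector quasi-equilibrium problems from Hadamard manifolds to all complete connected noncompact Riemannian manifolds of dimension $m\ge2$, for mappings with $(m-2)$-convex values. We retain irreflexivity, coercivity and closedness of the fixed point set of the constraint, and we weaken the continuity assumptions to lower semicontinuity. Under these assumptions the solution set is compact, and the mod 2 cohomology of the manifold injects into the Čech cohomology of one of its connected components. For $m\ge3$, the number $m-2$ cannot be lowered, even for metrics of nonnegative curvature on $\mathbb R^m$.

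**MSC:** 90C33; 47H10; 53C22; 58E05

**Keywords:** Riemannian manifold; Morse index; maximal element; quasi-equilibrium problem; lower semicontinuity

## 1 Introduction

Given a bifunction $f$ on a set $X$, the scalar equilibrium problem asks for $\hat x\in X$ with $f(\hat x,y)\ge0$ for all $y\in X$ [1, 2]. In a quasi-equilibrium problem the feasible set depends on $\hat x$, and in its vector versions $f$ is replaced by a set-valued mapping [3]. In $\mathbb R^m$, Castellani et al. [4] and Cotrina et al. [5] proved existence for lower semicontinuous convex-valued constraints with a closed fixed point set.

In Hadamard manifolds, existence results are due to Colao et al. [6], Yang and Pu [7], Batista et al. [8] and Bento et al. [9], among others. Lu and Wang [10, Theorem 3.1] treated the abstract generalized vector quasi-equilibrium problem (for short, AGVQEP), for constraints with open lower sections and under either of two coercivity conditions. In general manifolds, Kristály [11] and Park [12] worked in sets with unique geodesics, and Li et al. [13] in sets with a weak pole. All these domains are contractible.

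When geodesics are not unique, one has to decide which of them a convex set must contain. Minimal geodesics do not suffice for existence (Example 4.2). Requiring all geodesics gives total convexity, which is very restrictive: a nonempty closed totally convex set has the homotopy type of the manifold (Cheeger and Gromoll [14], Bangert [15]).

The purpose of this paper is to find the exact requirement in terms of the Morse index. We show that the theorem of Lu and Wang holds in every complete connected noncompact manifold of dimension $m\ge2$ if convex sets are required to contain the geodesics of index at most $m-2$, and that this bound is optimal. Such sets need not have the homotopy type of the manifold (Example 4.1). We also replace open lower sections by lower semicontinuity, which improves [10] in Hadamard manifolds as well, and we show that one component of the solution set carries the mod 2 cohomology of the manifold.

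Section 2 contains the geometric lemmas and a maximal element theorem. Section 3 treats AGVQEP and its scalar case. Section 4 proves sharpness, and Section 5 concludes.

## 2 Preliminaries

Except in Example 4.3, $M$ is a smooth complete connected noncompact Riemannian manifold without boundary, of dimension $m\ge2$. Its distance is $d$ and its open balls are $B(p,r)$. A mapping $G$ is lower semicontinuous (for short, lsc) if $\{x:G(x)\cap O\ne\emptyset\}$ is open for every open $O$. Empty values are allowed.

Homology and cohomology have coefficients in $\mathbb Z/2$ unless stated otherwise, and $H_c^*$ is Čech cohomology with compact supports. We use the following standard facts.

- **(T1)** If $F$ is closed in an $n$-manifold $Y$ without boundary, then $H_j(Y,Y\setminus F)\cong H_c^{n-j}(F)$ [16, VIII.7]. For $j=n$, a class corresponds to its *degree*, whose value at $x$ is its image in $H_n(Y,Y\setminus\{x\})=\mathbb Z/2$. The degree of a chain is locally constant off the support of its boundary and vanishes off its own support. For compact $F$, the class of degree $1$ on $F$ is the *fundamental class along $F$*.
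- **(T2)** If all fibres of a continuous map between locally compact metrizable spaces have $H_c^*=0$, then so does its domain. This follows from the Leray spectral sequence [17, Chapter IV].
- **(T3)** The Thom class $\tau\in H^m(M\times M,(M\times M)\setminus\Delta)$ of the diagonal restricts to the generator on each $(M,M\setminus\{y\})\times\{y\}$. It satisfies $(\alpha\times1)\smile\tau=(1\times\alpha)\smile\tau$ for $\alpha\in H^*(M)$ [18, §11].

The *index* of a geodesic is its Morse index with fixed ends [19]. Minimal geodesics have index $0$. The condition "index at most $k$" passes to subarcs and to limits.

**Definition 2.1** Let $k\ge0$. A set $C\subseteq M$ is *$k$-convex* if it contains every geodesic of index at most $k$ with both ends in $C$.

Intersections of $k$-convex sets are $k$-convex. In a Hadamard manifold, $k$-convexity is ordinary convexity for every $k$.

Call an open ball *small* if it has two properties. First, any two of its points are joined by a unique minimal geodesic, their *segment*, which lies in the ball and depends smoothly on its ends. Second, $d(w,\cdot)^2$ is strictly convex on the ball for each $w$ in it. All balls of sufficiently small radius with centres in a given compact set are small. In a small ball we write
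$$c_y^t(w)=\exp_w(t\exp_w^{-1}y),\qquad 0\le t\le1.$$

**Definition 2.2** A set is *locally convex* if it contains the segment between any two of its points that lie in a common small ball.

A $k$-convex set is connected and locally convex, and so is its closure. By [14, Theorem 1.6], a nonempty closed connected locally convex set $A$ is a topological manifold with possibly empty boundary. Its manifold interior $\operatorname{ri}A$ is a smooth totally geodesic submanifold. In particular, the inclusion $\operatorname{ri}A\subseteq A$ is a homotopy equivalence. Invariance of domain gives:

$(*)$ An injective continuous map from an open subset of $\operatorname{ri}A$ into $A$ has its values in $\operatorname{ri}A$.

**Lemma 2.1** *Let $A$ be nonempty, closed, connected and locally convex, and let $N=\operatorname{ri}A$.*

(a) *A segment from a point of $N$ to a point of $A$ lies in $N$, except possibly for its last point. A geodesic in $A$ with both ends in $N$ lies in $N$.*

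(b) *For $q\in N$ there are a finite set $Y\subseteq N$ arbitrarily close to $q$, a number $\eta>0$ and a neighbourhood $O$ of $q$ in $N$ with this property: every locally convex $C\subseteq A$ that comes within $\eta$ of each point of $Y$ contains $O$. In particular, $\operatorname{ri}\operatorname{cl}C\subseteq C$ for every nonempty $k$-convex $C$.*

(c) *For compact $Z\subseteq A$ there is a smooth family $\sigma_s:M\to M$, $0\le s\le1/2$, equal to the identity for $s=0$ and outside a compact set, such that $\sigma_s(A)\subseteq A$ and $\sigma_s(Z)\subseteq N$ for $s>0$.*

*Proof* (a) Apply $(*)$ to $c_y^t$ with $y\in A$ and $t<1$. The second assertion follows by considering the first time at which the geodesic would leave $N$.

(b) The case $\dim N=0$ is trivial. Otherwise take a basis $e_1,\dots,e_h$ of $T_qN$ consisting of short vectors, and let $Y$ consist of $q$ and the points $\exp_q(\pm e_i)$. For small $t\in\mathbb R^h$ put
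$$\Theta(t)=c_{y_h}^{|t_h|}\circ\dots\circ c_{y_1}^{|t_1|}(q),\qquad y_i=\exp_q(\operatorname{sgn}(t_i)e_i).$$
This map is continuous, and $\exp_q^{-1}\Theta(t)=\sum t_ie_i+o(|t|)$. So on a small cube it has nonzero degree, as a map into $N$, at all points near $q$. This persists when the points of $Y$ are replaced by nearby points of $C$, and the perturbed map has its values in $C$.

(c) Take smooth functions $\phi_i:M\to[0,1]$, each supported in a small ball containing a point $y_i\in N$, such that finitely many sets $\{\phi_i>0\}$ cover $Z$. Compose the maps $w\mapsto c_{y_i}^{s\phi_i(w)}(w)$ and use (a). $\square$

The next lemma is an index-bounded version, for sets that need not be closed, of the homotopy theorem in [14, 15]. The proof uses Birkhoff's curve shortening and a second-order deformation of the kind used by Fang and Ghoussoub [20]. The closure of a $k$-convex set need not be $k$-convex, so we must keep the free ends of our paths away from its boundary.

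**Lemma 2.2** *Let $X$ be closed, connected and locally convex, with nonempty interior. Let $C\subseteq X$ be nonempty and $k$-convex, $A=\operatorname{cl}C$, $p\in\operatorname{ri}A$ and $0\le i\le k$. Every continuous family, parametrized by $S^i$, of $L$-Lipschitz paths $[0,1]\to X$ from $p$ to $A$ can be deformed to the constant path through families of paths from $p$ to $A$ in $X\cap B(p,L+2)$.*

*Consequently $(X,A)$ is $(k+1)$-connected, and $H_j(X,A)=0$ for $j\le k+1$.*

*Proof* The last assertion follows from the first, because a compact family of continuous paths can be deformed to a family of inscribed polygons. Write $N=\operatorname{ri}A$.

*Step 1: polygons.* Put $a=L^2+1$. Choose $0<\varepsilon\le1/10$ such that all balls of radius at most $20\varepsilon$ centred in $\operatorname{cl}B(p,L+2)$ are small. Choose $n\ge2$ with $a/n\le\varepsilon^2$, and put
$$\delta=\frac{\varepsilon^2}{2n^2},\qquad T=\frac{2a}{n\delta}.$$
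A *state* is a point $\xi=(x_1,\dots,x_{n-1},w)\in X^{n-1}\times A$. Replace each path $\gamma$ by its inscribed polygon, with $x_j=\gamma(j/n)$ and $w=\gamma(1)$. By Lemma 2.1(c), an arbitrarily small further deformation puts all ends $w$ in a compact set $K_0\subseteq N$. We make it so small that $n$ times the sum of the squared side lengths stays below $L^2+1/2$.

*Step 2: a compact set for the ends.* Consider finite sequences of moves $w\mapsto c_y^t(w)$ which start in $K_0$ and stay in $\operatorname{cl}B(p,L+2)$. We require $y\in A$, $d(w,y)\le4\varepsilon$ and $t\le1/2$ in each move, and $\sum t\le T$. Let $K_1$ be the closure of the set of points so obtained. We claim that $K_1\subseteq N$.

The map $c_y^t$ is the flow, for time $-\log(1-t)\le2t$, of the field $w\mapsto\exp_w^{-1}y$. The covariant derivative of this field on $B(y,5\varepsilon)$ is bounded uniformly in $y$. Hence $c_y^t$ changes distances there by a factor between $e^{-\mu t}$ and $e^{\mu t}$, with $\mu$ fixed. So the composition belonging to a sequence that starts at $w_0$ is defined on $B(w_0,\varepsilon e^{-\mu T})$, is $e^{\mu T}$-bi-Lipschitz, and sends points of $A$ to $A$. By the Arzelà–Ascoli theorem, each point of $K_1$ is the image of a point of $K_0$ under a limit of such maps, defined near that point. The limit is injective, so $(*)$ proves the claim.

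*Step 3: first-order descent.* Apply Lemma 2.1(c) to $X$ and $K_1\cup\{p\}$, and write $\sigma=\sigma_s$ for a small $s>0$. Thus $\sigma$ maps $K_1\cup\{p\}$ into $\operatorname{int}X$. Define
$$\mathcal E(\xi)=n\sum_{j=1}^n d(x_{j-1},x_j)^2,\qquad x_0=\sigma(p),\quad x_n=\sigma(w).$$
For small $s$, the map $\sigma$ moves points by at most $\varepsilon$, and $\mathcal E<L^2+1/2$ on our family. A state with $\mathcal E\le a$ represents the polygon $p,x_0,\dots,x_n,w$, which has sides of length at most $\varepsilon$ and lies in $X\cap B(p,L+2)$. Letting $s$ grow from $0$ deforms our family into this form.

On the compact set $\{\mathcal E\le a\}$ define a continuous map $\Psi$ as follows. First replace $x_j$ by the midpoint of $x_{j-1}$ and $x_{j+1}$, successively for $j=1,\dots,n-1$. Then let $y$ be the unique point of $A$ nearest to $x_{n-1}$, put
$$g=d(x_{n-1},w)^2-d(x_{n-1},y)^2,\qquad t=\max\{0,g-\delta\},$$
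and replace $w$ by $c_y^t(w)$. Here $d(w,y)\le4\varepsilon$ and $t\le1/2$.

A midpoint move strictly lowers $\mathcal E$ unless it changes nothing. By convexity, the last move lowers $d(x_{n-1},w)^2$ by at least $tg\ge t\delta$. Since $\sigma_s\to\mathrm{id}$ in $C^1$, for small $s$
$$\text{the last move lowers }\mathcal E\text{ by at least }n\delta t/2. \tag{2.1}$$
Performing the moves gradually gives a homotopy from the identity to $\Psi$ which does not raise $\mathcal E$. Moreover, $\mathcal E(\Psi\xi)=\mathcal E(\xi)$ holds exactly when $x_0,\dots,x_n$ are equally spaced on a geodesic and $g\le\delta$. In that case $\Psi\xi=\xi$.

*Step 4: the remaining geodesics have large index.* Let $Z$ be the compact set of states with
$$\mathcal E(\Psi\xi)=\mathcal E(\xi),\qquad w\in K_1,\qquad \varepsilon^2\le\mathcal E(\xi)\le a.$$
Their geodesics lie in $\operatorname{int}X$ by Lemma 2.1(a). If $s$ is small, they all have index greater than $k$.

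Indeed, otherwise we let $s\to0$ and obtain a geodesic of index at most $k$ from $p$ to a point of $K_1$, with $\mathcal E\ge\varepsilon^2$ and $g\le\delta$. Both ends lie in $N\subseteq C$, so it lies in $C$. Then $x_{n-1}\in A$ and $g=\mathcal E/n^2\ge2\delta$, a contradiction. We now fix $s$.

*Step 5: second-order descent.* At a state in $Z$, the Hessian of $\mathcal E$ in $(x_1,\dots,x_{n-1})$ has the same index as the geodesic [19, Theorem 16.2]. By compactness we can choose $\lambda>0$ and, for $\nu=1,\dots,l$:

- a chart of $(\operatorname{int}X)^{n-1}$ and a $(k+1)$-dimensional linear subspace $\Pi_\nu$ of its coordinate space;
- open sets of states $O_\nu\Subset O_\nu'\Subset O_\nu''$ over this chart, with $Z\subseteq\bigcup O_\nu$, such that the second derivative of $\mathcal E$ along unit vectors of $\Pi_\nu$ is at most $-2\lambda$ on $O''_\nu$;
- a continuous function $\chi_\nu$ with values in $[0,1]$, equal to $1$ on $O'_\nu$ and compactly supported in $O''_\nu$.

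Choose $\rho>0$ so small that coordinate translations of length at most $\rho$ starting in $\operatorname{supp}\chi_\nu$ stay in $O_\nu''$. We also require that $l$ such translations, in any of the charts, cannot lead from $O_\nu$ out of $O'_\nu$.

Let $\xi(z)$, $z\in S^i$, be a family of states, and let $\eta>0$. Where $\xi(z)\in\operatorname{supp}\chi_\nu$, let $b(z)$ be the $\Pi_\nu$-component of the coordinate gradient of $\mathcal E$. On the closed set where also $|b|\ge\eta$, put $v=-b/|b|$. A map from a closed subset of $S^i$ to $S^k$ extends to $S^i$ when $i\le k$. So $v$ extends to a map from $S^i$ to the unit sphere of $\Pi_\nu$. Translate $\xi(z)$ by $\rho\chi_\nu v(z)$. By Taylor's formula, the change of $\mathcal E$ is at most
$$\rho\eta-\lambda\rho^2\chi_\nu^2,$$
and it is at most $\rho\eta$ during the translation. Do this for $\nu=1,\dots,l$. Up to an error $l\rho\eta$, no energy increases, and the energy of each state that started in $\bigcup O_\nu$ drops by at least $\lambda\rho^2$.

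*Step 6: iteration.* By compactness there is $0<\kappa\le\lambda\rho^2$ with the following property. If $w\in K_1$ and $\varepsilon^2\le\mathcal E(\xi)\le a$, then either $\Psi$ lowers $\mathcal E(\xi)$ by at least $\kappa$, or $\Psi\xi\in\bigcup O_\nu$.

Perform $J=\lceil2a/\kappa\rceil$ rounds, each consisting of $\Psi$ followed by Step 5, with $l\rho\eta\le\min\{\kappa/2,\varepsilon^2/J\}$. The increases of energy total at most $\varepsilon^2$. Hence $\mathcal E\le a$ throughout, and (2.1) gives $\sum t\le T$ for each parameter. Thus all ends stay in $K_1$.

Each round therefore lowers any energy that is at least $\varepsilon^2$ by at least $\kappa/2$. At the end, $\mathcal E\le2\varepsilon^2$ on the whole family. The paths then lie in $B(p,4\varepsilon)$, and the maps $c_p^t$ contract them to $p$ with their ends in $A$. $\square$

For the rest of this section and in Section 3, **convex means $(m-2)$-convex**. For a nonempty convex set $C$, Lemma 2.2 with $X=M$ gives
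$$H_j(M,\operatorname{ri}\operatorname{cl}C)=0\qquad(j\le m-1). \tag{2.2}$$
The group in degree $m$ may be nonzero. The next three lemmas control it.

**Definition 2.3** A nonempty convex set $C$ *encloses* a point $x\notin C$ if some $m$-chain with boundary in $\operatorname{ri}\operatorname{cl}C$ has degree $1$ at $x$. A *hole* is a nonempty bounded connected open set $D$ such that $U=M\setminus\operatorname{cl}D$ is convex and $\operatorname{cl}U=M\setminus D$.

**Lemma 2.3** *If $C$ encloses $x$, then $x\in\operatorname{cl}D$ for a component $D$ of $M\setminus\operatorname{cl}C$ which is a hole.*

*Proof* Put $A=\operatorname{cl}C$ and $N=\operatorname{ri}A$, and take a chain as in Definition 2.3. Its degree is $1$ near $x$. Every component of $M\setminus A$ on which the degree is $1$ is bounded.

*Case I: $\dim N=m$.* Let $q\in A\setminus N$, and use polar coordinates about a nearby point of $N$. By Lemma 2.1(a), each ray close to the one through $q$ lies in $N$ up to some radius and then lies outside $A$, within a small ball. This radius depends continuously on the ray, since $N$ is open and $A$ is closed. Hence $q$ has a neighbourhood $O$ such that $O\setminus A$ is connected and dense in $O\setminus N$.

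It follows that $x\in\operatorname{cl}D$ for a bounded component $D$ of $M\setminus A$, and that $U=M\setminus\operatorname{cl}D$ coincides with $N$ near $\partial D$. Since $N\subseteq U$, we have $\operatorname{cl}U=M\setminus D$.

Suppose that a geodesic of index at most $m-2$ with ends in $U$ meets $\operatorname{cl}D$. It lies in $N$ just before the first meeting and just after the last. The subarc between two such points lies in $C$, and hence in $N$ by Lemma 2.1(a). This is a contradiction, so $U$ is convex.

*Case II: $\dim N<m$.* Now $M\setminus A$ is dense. It has a bounded component, and since $M$ is unbounded, it is disconnected. By (T1), $H_1(M,M\setminus A)\cong H_c^{m-1}(A)$. This group is zero unless $A$ is an $(m-1)$-manifold without boundary, in which case it is $\mathbb Z/2$.

Hence $A=N=C$ is a totally geodesic hypersurface with exactly two complementary components, each with boundary $A$. Let $D$ be the one containing $x$, which is bounded, and let $U$ be the other. If a geodesic of index at most $m-2$ with ends in $U$ meets $A$, it lies in $A$ between its first and last meetings. So it never enters $D$, and it is tangent to $A$. It is then contained in $A$, which is impossible. $\square$

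**Lemma 2.4** *Let $X$ be closed, connected and locally convex, with bounded complement. A nonempty convex set $C\subseteq X$ encloses every point outside $C\cup\operatorname{int}X$.*

*Proof* The fundamental class along $\operatorname{cl}(M\setminus X)$ gives a class in $H_m(M,X)$ of degree $1$ on $M\setminus X$. By Lemma 2.2, $H_{m-1}(X,\operatorname{cl}C)=0$. So this class is represented by a chain with boundary in $\operatorname{ri}\operatorname{cl}C$. By local constancy, this chain has degree $1$ on $\operatorname{cl}(M\setminus X)\setminus C$. $\square$

**Lemma 2.5** *The union of all holes whose boundaries meet a given compact set is bounded.*

*Proof* Otherwise there are holes $D_j$ with $\operatorname{diam}D_j\to\infty$ and points $q_j\in\partial D_j$ converging to some $q$. Put $U_j=M\setminus\operatorname{cl}D_j$.

Take $Y$ and $O$ from Lemma 2.1(b), applied to $A=M$ and $q$. For large $j$ we have $q_j\in O\setminus U_j$, so $Y\not\subseteq\operatorname{cl}U_j$. After passing to a subsequence, all $D_j$ therefore contain a common point $z$.

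The pair $(M,U_1)$ is $(m-1)$-connected by Lemma 2.2. By the relative Hurewicz theorem [21, Theorem 4.37], $\pi_m(M,U_1)\to H_m(M,U_1;\mathbb Z)$ is onto and the lower integral groups vanish. So $\pi_m(M,U_1)\to H_m(M,U_1)$ is onto as well. Hence there is a smooth $m$-disc with boundary in $U_1$ and degree $1$ at $z$. Regard its boundary sphere as an $S^{m-2}$-family of loops, with a common Lipschitz constant, at a point $p_0\in U_1$.

Choose $R$ with $\operatorname{cl}D_1\subseteq B(q,R)$. The set $U_j$ is connected and unbounded, so for large $j$ it contains a point $p_j$ with $d(q,p_j)=R$. These points lie in a compact subset of $U_1$. Thus they can be joined to $p_0$ in $U_1$ by paths of bounded length. Conjugating by these paths gives families of $L$-Lipschitz loops at $p_j$, with $L$ independent of $j$.

Apply Lemma 2.2 with $X=\operatorname{cl}U_1$, $C=U_1\cap U_j$ and $p=p_j$. During the contraction, the free ends trace a cycle in $\operatorname{cl}U_j$. This cycle is homologous to the boundary sphere within $\operatorname{cl}U_1\cap B(q,R+L+2)$, a set that omits $z$. Adding this homology to the disc gives a chain with boundary in $M\setminus D_j$, with degree $1$ at $z$, and with support in a ball independent of $j$. Its degree is $1$ on all of $D_j$, so $D_j$ lies in that ball. This is a contradiction. $\square$

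**Definition 2.4** A mapping $G:M\rightrightarrows M$ is *coercive with respect to* a compact set $K$ if one of the following conditions holds:

- (c)₁ every finite subset of $M$ lies in a bounded convex set $E$ such that $x\mapsto G(x)\cap E$ is lsc on $\operatorname{cl}E$ and has nonempty values on $\operatorname{cl}E\setminus K$;
- (c)₂ there is $y_0\in M$ with $y_0\in G(x)$ for all $x\notin K$.

The semicontinuity in (c)₁ is automatic if $G$ has open lower sections, or if $G$ is lsc and $E$ is open.

**Definition 2.5** A compact set $S_0\subseteq M$ *carries the cohomology of $M$* if $H^*(M)\to H^*(O)$ is injective for every open $O\supseteq S_0$. Equivalently, $H^*(M)\to\check H^*(S_0)$ is injective. Such a set is nonempty.

We can now prove the maximal element theorem. Its last step adapts the classical use of the diagonal class in Lefschetz theory; compare [18, §11] and Dold's fixed point transfer [22].

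**Lemma 2.6** *Let $G:M\rightrightarrows M$ be lsc and coercive with respect to $K$. Suppose that $G(x)$ is $(m-2)$-convex and $x\notin G(x)$ for every $x$. Then $S=\{x:G(x)=\emptyset\}$ is a nonempty compact subset of $K$, and one of its components carries the cohomology of $M$.*

*Proof* The set $S$ is closed, and it lies in $K$ by coercivity. Put $V=M\setminus S$. The function $d(y,G(x))$ is upper semicontinuous on $V\times M$. In particular:

$(**)$ For $x$ in a compact subset of $V$, the sets $G(x)$ all meet one ball.

Suppose that no component of $S$ carries the cohomology. Each component has arbitrarily small neighbourhoods in $S$ that are open and closed. By compactness we obtain disjoint open sets $P_1,\dots,P_l$ covering $S$, and nonzero homogeneous classes $\alpha_j\in H^*(M)$ with $\alpha_j|_{P_j}=0$. If $S=\emptyset$, take $l=0$.

**Case I: (c)₂ holds.**

*Step 1: thickening the values.* Choose a positive $1$-Lipschitz function $r$ such that each $B(y,r(y))$ is small. For $x\in V$ put
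$$T(x)=\{y:d(y,G(x))<\min\{r(y),d(y,x)\}\},\qquad F_x=M\setminus T(x).$$
Then $T$ has open graph, $G(x)\subseteq T(x)$ and $x\in F_x$.

Let $A=\operatorname{cl}G(x)$, and move $y\in T(x)$ at unit speed to its unique nearest point in $A$. The left side of the defining inequality decreases at rate $1$, and the right side at rate at most $1$. So $T(x)$ deformation retracts onto $A\setminus\{x\}$. Since $x\notin\operatorname{ri}A$, the latter set is a manifold with interior $\operatorname{ri}A$. Thus the inclusion $\operatorname{ri}A\subseteq T(x)$ is a homotopy equivalence. By (2.2) and (T1), $H_c^i(F_x)=0$ for $i>0$.

Let $F_x^0$ be the union of the compact relatively open subsets of $F_x$, and put $F_x^\infty=F_x\setminus F_x^0$. The cohomology of each such subset is a direct summand of $H_c^*(F_x)$. Passing to the direct limit gives $H_c^i(F_x^0)=0$ for $i>0$, and clearly $H^0_c(F_x^0)=H_c^0(F_x)$. The exact sequence for compact supports now gives
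$$H_c^*(F_x^\infty)=0. \tag{2.3}$$

The set $\{(x,y):y\in F_x^\infty\}$ is closed in $V\times M$. Indeed, a point of $F_x^0$ lies in a bounded open set $O$ with $\partial O\subseteq T(x)$. For $x'$ near $x$ we still have $\partial O\subseteq T(x')$, and so $O\cap F_{x'}^\infty=\emptyset$.

*Step 2: the enclosed points.* Let $V_2=\{x\in V:x\in F_x^0\}$. This set is open by Step 1. By (T1), it consists of the points $x$ enclosed by $G(x)$. For $x\in V_2$, let $D_x$ be the hole given by Lemma 2.3, and put $U_x=M\setminus\operatorname{cl}D_x$. A ball that contains $x$ and meets $G(x)$ must meet $\partial D_x$. By $(**)$ and Lemma 2.5,
$$\bigcup_{x\in V_2\cap Z}D_x\ \text{ is bounded for every compact }Z\subseteq V. \tag{2.4}$$

We claim that $V_2$ is closed in $V$. Let $x_j\in V_2$ converge to $x\in V$. By (2.4), the sets $\operatorname{cl}U_{x_j}$ all contain the complement of one ball. Along a subsequence they converge in the Hausdorff sense to a closed set $X$ with bounded complement. Taking limits of minimal geodesics shows that $X$ is connected and locally convex. Lower semicontinuity gives $G(x)\subseteq X$.

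If $x$ were in $\operatorname{int}X$, Lemma 2.1(b) with $A=M$ would put a fixed neighbourhood of $x$ inside $U_{x_j}$ for large $j$. This is impossible, since $x_j\notin U_{x_j}$. By Lemma 2.4, $G(x)$ encloses $x$, which proves the claim.

The set $V_2$ is also bounded. To see this, note that $C_\infty=\bigcap_{x\notin K}G(x)$ is convex, contains $y_0$ and lies in $K$. If $x\in V_2\setminus K$, then $C_\infty\subseteq M\setminus D_x$, so $C_\infty$ encloses $x$ by Lemma 2.4. By Lemma 2.3, $x$ lies in the closure of a hole with boundary in $K$. Now apply Lemma 2.5.

*Step 3: a set that avoids the diagonal.* Choose compact neighbourhoods $L_j\subseteq P_j$ of $S\cap P_j$, and put
$$O=M\setminus\bigcup_jL_j,\qquad O_1=O\setminus V_2,\qquad O_2=O\cap V_2.$$
By Step 2, $O_1$ and $O_2$ are disjoint and open, and $\operatorname{cl}O_2$ is a compact subset of $V$. By (2.4), the convex set $C^*=\bigcap_{x\in O_2}U_x$ is nonempty; we take $C^*=M$ if $O_2=\emptyset$. It is disjoint from $O_2$. Since $M$ is noncompact, $H_j(M)=0$ for $j\ge m$. Together with (2.2), this shows that $H_*(C^*)\to H_*(M)$ is onto.

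Define
$$\Omega_1=\{(x,y)\in O_1\times M:y\notin F_x^\infty\},$$
$$\Omega=\Omega_1\cup(O_2\times C^*),\qquad \Omega'=(O_1\times M)\cup(O_2\times C^*).$$
The set $\Omega$ misses the diagonal. By (2.3), (T2) and (T1),
$$H_*(\Omega',\Omega)=H_*(O_1\times M,\Omega_1)=0.$$
Hence restriction from $H^*(M\times M,\Omega')$ to $H^*(M\times M,\Omega)$ is an isomorphism of $H^*(M\times M)$-modules. Let $\tau'\in H^m(M\times M,\Omega')$ correspond to the restriction of $\tau$. By (T3),
$$(\alpha_j\times1)\smile\tau'=(1\times\alpha_j)\smile\tau'. \tag{2.5}$$

*Step 4: the contradiction.* Let $B$ be a closed ball containing $K$, $V_2$ and all $L_j$, and let $b$ be the fundamental class along $B$. Since $(M\setminus B)\times\{y_0\}\subseteq\Omega$, (T3) gives $\langle\tau',b\times[y_0]\rangle=1$. Since $(M\setminus B)\times M\subseteq\Omega'$, we may replace $y_0$ here by a point $y\in C^*$.

The image of $b$ in $H_m(M,O)$ is $\sum_jb_j$, where $b_j$ comes from the fundamental class in $H_m(P_j,P_j\setminus L_j)$. Also $O\times C^*\subseteq\Omega'$. Thus $\langle\tau',b_j\times[y]\rangle=1$ for some $j$; in particular $l>0$. Choose $z\in H_*(C^*)$, of the same degree as $\alpha_j$, with $\langle\alpha_j,z\rangle=1$. Then
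$$\langle(1\times\alpha_j)\smile\tau',\,b_j\times z\rangle=\langle\tau',b_j\times[y]\rangle=1.$$
On the other hand, $b_j\times z$ is supported in $P_j\times M$, where $\alpha_j\times1$ vanishes. So $\langle(\alpha_j\times1)\smile\tau',b_j\times z\rangle=0$, contrary to (2.5).

**Case II: (c)₁ holds.** By $(**)$, one closed ball meets $G(x)$ for all $x\in K\setminus\bigcup P_j$. By Lemma 2.1(b) with $A=M$ and compactness, there is a finite set such that every convex set containing it contains this ball. Take the corresponding $E$ from (c)₁, and put
$$G'(x)=\begin{cases}G(x)\cap E,&x\in\operatorname{cl}E,\\ E,&x\notin\operatorname{cl}E.\end{cases}$$
This mapping is lsc, has convex values and no fixed point, and satisfies (c)₂ with respect to $\operatorname{cl}E$. It has empty values only in $\bigcup P_j$. By Case I, a compact connected subset of $\bigcup P_j$ carries the cohomology of $M$. This subset lies in a single $P_j$, contrary to $\alpha_j|_{P_j}=0$. $\square$

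**Remark 2.1** For $M=\mathbb R$, Lemma 2.6 holds with intervals as convex sets. An interval satisfies (2.2) and encloses no point, so the same proof applies with $V_2=\emptyset$.

## 3 Abstract generalized vector quasi-equilibrium problem

Let $W$ be a nonempty set, and let $H:M\rightrightarrows M$, $\mathcal C:M\rightrightarrows W$ and $\psi:M\times M\rightrightarrows W$. As in [10], AGVQEP asks for $\hat x$ such that
$$\hat x\in H(\hat x)\quad\text{and}\quad\psi(\hat x,y)\not\subseteq\mathcal C(\hat x)\quad\text{for all }y\in H(\hat x).$$
Write $Q(x)=\{y:\psi(x,y)\subseteq\mathcal C(x)\}$ and $\operatorname{Fix}H=\{x:x\in H(x)\}$.

**Theorem 3.1** *Let $M$ be a complete connected noncompact Riemannian manifold of dimension $m\ge2$, and let $K\subseteq M$ be compact. Assume that*

(i) *$H$ is lsc with nonempty $(m-2)$-convex values, and $\operatorname{Fix}H$ is closed;*

(ii) *there is an lsc mapping $P:\operatorname{Fix}H\rightrightarrows M$ with $(m-2)$-convex values such that, for $x\in\operatorname{Fix}H$, we have $x\notin P(x)$, $P(x)\subseteq H(x)\cap Q(x)$, and $P(x)\ne\emptyset$ whenever $H(x)\cap Q(x)\ne\emptyset$;*

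(iii) *the mapping $G$ that equals $P$ on $\operatorname{Fix}H$ and $H$ elsewhere is coercive with respect to $K$.*

*Then the solution set of AGVQEP is a nonempty compact subset of $K$. It has a connected component $S_0$ for which*
$$H^*(M;\mathbb Z/2)\longrightarrow\check H^*(S_0;\mathbb Z/2)$$
*is injective.*

*Proof* We glue $P$ and $H$ as in [4, 10]. The mapping $G$ is lsc on the open set $M\setminus\operatorname{Fix}H$. Let $x\in\operatorname{Fix}H$, and let an open set meet $P(x)$. It then meets $H(x)$ too. So it meets $H(x')$ for all $x'$ near $x$, and it meets $P(x')$ for all $x'\in\operatorname{Fix}H$ near $x$. Thus $G$ is lsc on $M$.

The values of $G$ are convex, and $x\notin G(x)$ for all $x$. Finally, $G(x)=\emptyset$ exactly when $x\in H(x)$ and $H(x)\cap Q(x)=\emptyset$, that is, when $x$ solves AGVQEP. Apply Lemma 2.6. $\square$

The hypotheses of the next corollary are those of [10, Theorem 3.1], with $(m-2)$-convexity in place of convexity. We omit the auxiliary mapping that appears there, since it is not needed.

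**Corollary 3.1** *Let $M$ and $K$ be as in Theorem 3.1, and put*
$$R(y)=H^{-1}(y)\cap\big((M\setminus\operatorname{Fix}H)\cup Q^{-1}(y)\big).$$
*Assume that*

(i) *$H$ has nonempty $(m-2)$-convex values and open lower sections, and $\operatorname{Fix}H$ is closed;*

(ii) *$Q(x)$ is $(m-2)$-convex and $x\notin Q(x)$ for every $x$;*

(iii) *$\bigcup_y\big(H^{-1}(y)\cap Q^{-1}(y)\big)=\bigcup_y\operatorname{int}\big(H^{-1}(y)\cap Q^{-1}(y)\big)$;*

(iv) *either every finite set lies in a compact $(m-2)$-convex set $E$ with $E\setminus K\subseteq\bigcup_{y\in E}\operatorname{int}R(y)$, or $M\setminus K\subseteq\operatorname{int}R(y_0)$ for some $y_0$.*

*Then the conclusion of Theorem 3.1 holds.*

*Proof* Put $G(x)=\{y:x\in\operatorname{int}R(y)\}$. This mapping has open lower sections. Each set $\{y:x'\in R(y)\}$ equals $H(x')$ or $H(x')\cap Q(x')$, so it is convex. Two points of $G(x)$ lie in these sets for all $x'$ near $x$, and hence $G(x)$ is convex.

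By (i), $G=H$ outside $\operatorname{Fix}H$. By (ii) and (iii), the restriction $P$ of $G$ to $\operatorname{Fix}H$ satisfies (ii) of Theorem 3.1. Condition (iv) gives (c)₁ or (c)₂. $\square$

The generalized scalar equilibrium problem (for short, GSEP) asks for $\hat x\in H(\hat x)$ with $f(\hat x,y)\ge0$ for all $y\in H(\hat x)$.

**Corollary 3.2** *Let $M$, $K$ and $H$ be as in Theorem 3.1(i). Let $f:M\times M\to\mathbb R$ be upper semicontinuous, with $f(x,x)\ge0$ and $\{y:f(x,y)<0\}$ being $(m-2)$-convex for every $x$. Suppose that for each $x\notin K$ there is $y_x\in H(x)$, with $f(x,y_x)<0$ if $x\in\operatorname{Fix}H$, such that one of the following conditions holds:*

(i)₁ *$y_x$ does not depend on $x$;*

(i)₂ *$M$ is a Hadamard manifold and $d(o,y_x)<d(o,x)$ for a fixed point $o$.*

*Then the conclusion of Theorem 3.1 holds for GSEP.*

*Proof* Take $W=\mathbb R$, $\mathcal C\equiv(-\infty,0)$ and $\psi=\{f\}$. Then $Q$ has open graph, so $P=H\cap Q$ is lsc. Condition (i)₁ gives (c)₂. Condition (i)₂ gives (c)₁, with open balls centred at $o$ as the sets $E$. $\square$

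**Remark 3.1** By Corollary 3.1, and Remark 2.1 in dimension one, our results contain [10, Theorem 3.1]. They improve it in three respects.

(a) Nonpositive curvature and simple connectedness are removed.

(b) Lower semicontinuity replaces open lower sections. This admits continuously moving closed constraints, whereas a mapping on $M$ with closed graph and open lower sections is constant.

(c) The conclusion bounds the size of the solution set from below. If $H^q(M)\ne0$, then $S_0$ has covering dimension at least $q$. For instance, in nonnegative curvature its dimension is at least that of a soul [14]. Equality occurs when $H$ is constantly equal to the soul and $Q\equiv\emptyset$.

**Remark 3.2** Li et al. [13] assume convexity of $f(x,\cdot)$ only at the point $x$, together with a weak pole. That hypothesis is of a different kind from ours, and we do not claim to recover their theorem.

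## 4 Sharpness of the index condition

Give $M=\mathbb R^m$, $m\ge2$, the metric $dr^2+\varphi(r)^2g_{S^{m-1}}$. Here $\varphi$ is smooth and concave, $\varphi(r)=r$ near $0$, $\varphi'>0$ on $[0,r_0)$, and $\varphi=1$ on $[r_0,\infty)$. Then $r_0\ge1$, and $M$ is complete with nonnegative sectional curvature. Let $\Gamma=\{r=4r_0\}$, a totally geodesic unit sphere in the cylindrical end.

**Example 4.1** *The sphere $\Gamma$ is $(m-2)$-convex, although $M$ is contractible.*

Let $\gamma$ be a unit-speed geodesic with ends in $\Gamma$ which is not contained in $\Gamma$. We show that its index is at least $m-1$. It lies in a totally geodesic plane through the origin, with polar angle $\theta$ and Clairaut constant $c=\varphi^2\dot\theta\in[0,1)$. It descends to the radius $r_c<r_0$ with $\varphi(r_c)=c$, say at time $0$, and returns symmetrically. Each half spends time $3r_0/\sqrt{1-c^2}$ in the cylinder.

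The normal Jacobi equation in the plane is $\ddot u=(\varphi''/\varphi)u$. It has the odd solution $v=\varphi\dot r$, with $\dot v=\varphi'$. Let $u$ be the even solution with $u(0)=1$. Then $\dot vu-v\dot u=\varphi'(r_c)$, so in the cylinder, for positive time,
$$\dot u=-\frac{\varphi'(r_c)}{\sqrt{1-c^2}}.$$
Concavity gives $r_0\varphi'(r_c)\ge1-c$. Hence $u$ decreases in the cylinder by at least $3/(1+c)>1$. As long as $u$ stays positive it is concave, and so at most $1$. Therefore $u$ vanishes at two interior times, and the plane contributes at least $1$ to the index.

If $c=0$, this argument applies to all $m-1$ normal directions. If $c>0$, then $\varphi'\le1$ shows that $\gamma$ sweeps an angle of at least
$$2\arccos c+\frac{6r_0c}{\sqrt{1-c^2}}>\pi.$$
Let $\theta_0$ be the initial angle. Rotations give $m-2$ independent Jacobi fields orthogonal to the plane, of length $\varphi|\sin(\theta-\theta_0)|$. They vanish at the initial point and at an interior point. So in both cases the index is at least $m-1$.

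**Example 4.2** *For $m\ge3$, existence fails in Theorem 3.1 and Corollary 3.1 if $m-2$ is replaced by $m-3$.*

Let $K=\{3r_0\le r\le5r_0\}$ and $H\equiv M$. For $x\notin K$ put $Q(x)=\Gamma$. For $x\in K$ let $Q(x)$ be the open ball in $\Gamma$ of radius $\pi/4$, centred at the antipode of the direction of $x$. This $Q$ comes from an AGVQEP: take $W=M$, $\psi(x,y)=\{y\}$ and $\mathcal C=Q$.

A geodesic in $\Gamma$ that leaves such a ball and returns to it has length greater than $\pi$, and hence index at least $m-2$. With Example 4.1, this shows that all values of $Q$ are $(m-3)$-convex. Moreover, $Q$ has open lower sections, $x\notin Q(x)$ for all $x$, and (c)₂ holds with any $y_0\in\Gamma$. But $Q(x)$ is never empty, so there is no solution.

For every $m\ge2$, these values contain all minimal geodesics between their points. Thus on surfaces, where Theorem 3.1 uses only geodesics of index $0$, minimal geodesics alone do not suffice.

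**Example 4.3** *Noncompactness cannot be dropped.* On the unit sphere $M=S^m$, take $K=M$, $H\equiv M$ and $Q(x)=B(-x,\pi/4)$. A geodesic that leaves $Q(x)$ and returns to it has length greater than $\pi$, and hence index at least $m-1$. So conditions (i)–(iv) of Corollary 3.1 hold, but there is no solution.

## 5 Conclusions

In a complete connected noncompact Riemannian manifold of dimension $m\ge2$, AGVQEP is solvable under the semicontinuity, closedness, irreflexivity and coercivity assumptions of Theorem 3.1, with convexity required only along geodesics of index at most $m-2$. One component of the solution set then carries the mod 2 cohomology of the manifold. The examples show that neither the index bound nor noncompactness can be relaxed in general.

## References

1. Fan, K: A minimax inequality and applications. In: Inequalities III, pp. 103–113. Academic Press, New York (1972)
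2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. 63, 123–145 (1994)
3. Ansari, QH, Flores-Bazán, F: Generalized vector quasi-equilibrium problems with applications. J. Math. Anal. Appl. 277, 246–256 (2003)
4. Castellani, M, Giuli, M, Pappalardo, M: A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces. J. Optim. Theory Appl. 179, 53–64 (2018)
5. Cotrina, J, Hantoute, A, Svensson, A: Coerciveness condition for quasi-equilibrium problems. arXiv:1901.09116
6. Colao, V, López, G, Marino, G, Martín-Márquez, V: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. 388, 61–77 (2012)
7. Yang, Z, Pu, YJ: Existence and stability of solutions for maximal element theorem on Hadamard manifolds with applications. Nonlinear Anal. 75, 516–525 (2012)
8. Batista, EEA, Bento, GC, Ferreira, OP: An existence result for the generalized vector equilibrium problem on Hadamard manifolds. J. Optim. Theory Appl. 167, 550–557 (2015)
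9. Bento, GC, Cruz Neto, JX, Melo, IDL: Elements of convex geometry in Hadamard manifolds with application to equilibrium problems. arXiv:2107.02223
10. Lu, H, Wang, Z: Abstract generalized vector quasi-equilibrium problems in noncompact Hadamard manifolds. J. Inequal. Appl. (2017). doi:10.1186/s13660-017-1375-2
11. Kristály, A: Location of Nash equilibria: a Riemannian geometrical approach. Proc. Am. Math. Soc. 138, 1803–1810 (2010)
12. Park, S: Riemannian manifolds are KKM spaces. Adv. Theory Nonlinear Anal. Appl. 3, 64–73 (2019)
13. Li, C, Wang, X, López, G, Yao, JC: Equilibrium problems on Riemannian manifolds with applications. arXiv:1801.02752
14. Cheeger, J, Gromoll, D: On the structure of complete manifolds of nonnegative curvature. Ann. Math. 96, 413–443 (1972)
15. Bangert, V: Totally convex sets in complete Riemannian manifolds. J. Differ. Geom. 16, 333–345 (1981)
16. Dold, A: Lectures on Algebraic Topology. Springer, Berlin (1972)
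17. Bredon, GE: Sheaf Theory, 2nd edn. Springer, New York (1997)
18. Milnor, J, Stasheff, J: Characteristic Classes. Princeton University Press, Princeton (1974)
19. Milnor, J: Morse Theory. Princeton University Press, Princeton (1963)
20. Fang, G, Ghoussoub, N: Morse-type information on Palais–Smale sequences obtained by min-max principles. Commun. Pure Appl. Math. 47, 1595–1653 (1994)
21. Hatcher, A: Algebraic Topology. Cambridge University Press, Cambridge (2002)
22. Dold, A: The fixed point transfer of fibre-preserving maps. Math. Z. 148, 215–244 (1976)
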